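# Provably Learning Noisy-OR Networks Without Anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy-OR network explains $n$ binary symptoms by $m$ independent hidden causes. Known polynomial-time learning algorithms need bounded in-degree, symptoms that single out one cause, or a random-like network with $m<n$. We give an algorithm that needs none of these. Our main structural assumption is that no cause shares almost all of its symptoms with any one other cause; overlaps of 99% are allowed. Under regularity conditions on the priors, weights and out-degrees, the algorithm recovers the number of causes, the graph and all parameters in polynomial time. The network may be arbitrarily overcomplete. The sample size is polynomial in the in-degree and the inverse of the smallest prior, logarithmic in $n$, and proportional to $\varepsilon^{-2}$ for accuracy $\varepsilon$. The algorithm uses moments of logarithmic order, and we show that this order is necessary.

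## 1 Introduction

### 1.1 Motivation

In a noisy-OR network, each active cause independently tries to switch on each of its symptoms, and a symptom is present if some attempt succeeds. The model underlies the QMR-DT diagnostic network (Shwe et al., 1991) and is a basic nonlinear latent factor model. The learning problem is to recover the network from samples of the symptoms alone. It has been studied since Kearns and Mansour (1998), whose algorithm is exponential in the in-degree and restricts the priors and weights.

Later guarantees follow two routes.

1. ***Isolated symptoms.*** Halpern et al. (2015) assume anchors, that is, symptoms with a single parent. Halpern and Sontag (2013), for a known graph, and Jernite et al. (2013), for an unknown one, use *singly coupled* triples or quartets. These are children of one cause, no two of which share another unlearned parent. Such tuples do not exist once every pair of symptoms has several common parents.

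2. ***Approximate low rank.*** Arora et al. (2017) decompose a pointwise mutual information tensor. Their analysis concerns random-like networks with $m<n$ and small priors. It treats the nonlinear terms as a perturbation, so its error bound does not vanish as the sample grows.

This leaves open whether networks with arbitrary, heavily overlapping symptom sets can be learned in polynomial time. To our knowledge, no such guarantee was known even for a random graph of constant edge density with $m=n^2$.

### 1.2 Our Contributions

1. We learn in polynomial time every network that satisfies the deterministic Assumptions A1–A4 below (Theorem 1). No rank condition or randomness of the graph is needed, and $m$ is unknown.

2. For random networks, we remove both the error floor and the restriction $m<n$ (Corollary 2).

3. We show that moments of bounded order cannot identify this class, and that our separation assumption cannot simply be deleted (Proposition 3).

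| Reference | Main requirement on the graph | Polynomial in the in-degree | Vanishing error |
|---|---|---|---|
| Kearns and Mansour (1998) | bounded in-degree | no | yes |
| Halpern and Sontag (2013) | known, singly coupled triples | yes | yes |
| Jernite et al. (2013) | singly coupled quartets | yes | yes |
| Arora et al. (2017) | random-like, $m<n$ | yes | no |
| This paper | no near-containment | yes | yes |

Our exponents depend on three model constants and are large, so we make no claim of practicality. We also need each cause to have logarithmically many children. The quartet method therefore covers some networks of small out-degree that we do not.

### 1.3 Techniques

We assign to a set $S$ of symptoms a *score*, an alternating sum of log-probabilities. Only causes adjacent to all of $S$ contribute to it. These scores are the log-mean linear parameters of Roverato et al. (2013); orders two and three give the statistics of Arora et al. (2017).

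A random set of logarithmically many children of one cause belongs to no other cause, so its score isolates that cause. Such sets resemble the signature sets of Arora et al. (2014), which are found by quasipolynomial enumeration.

To avoid enumeration, one would like to grow $S$ one symptom at a time and discard sets of small score. This is level-wise search (Agrawal and Srikant, 1994). Blume-Kohout and Young (2025) use such a search in an XOR model, where the scores are nonnegative. Noisy-OR scores are not. For a single cause whose prior and weights all equal $1/2$, three children have a positive score and five have a negative one. Contributions can therefore cancel and stop the search.

Our remedy is to reweight the data. Conditioning on the absence of a set $B$ of symptoms keeps the causes independent and lowers their odds (Heckerman, 1989). A cause whose odds fall below $2^{-|S|-1}$ contributes a nonnegative amount. The difficulty is that $B$ must damp *every* cause adjacent to all of $S$, and these causes are unknown. We prove that a constant number of sets, grown in parallel, damp one another. A cause that overlaps the target heavily is damped by the other sets, while a cause that overlaps it lightly is unlikely to contain $S$.

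Once a cause is isolated, we read off its support from reweighted coordinatewise scores and only then estimate values, as Nguyen et al. (2017) do for sparse linear dictionaries. A contraction removes the nonlinear bias. Learned causes are subtracted as in Halpern and Sontag (2013), but only to guide the search, so estimation errors do not accumulate.

### 1.4 Paper Organization

Section 2 states the model and results. Sections 3 and 4 give the two stages of the algorithm, and Section 5 concludes. The appendices contain the remaining proofs.

## 2 Setup and Main Results

### 2.1 Notation

For a vector $x$ and an index set $T$, let $x(T)=\prod_{i\in T}x_i$. We write $S+i$ and $S-i$ for adding and removing an element, and $\triangle$ for symmetric difference. Logarithms are natural unless a base is shown. Running time counts real arithmetic operations, including $\exp$ and $\log$.

### 2.2 Model

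The causes $h_j\sim\mathrm{Bernoulli}(\rho_j)$, $j\in[m]$, are independent. Given $h$, the symptoms $y_1,\dots,y_n\in\{0,1\}$ are independent, with
$$\Pr[y_i=0\mid h]=(1-\nu_i)\prod_{j:\,h_j=1}(1-w_{ij}).$$
Here $w_{ij}\in[0,1]$ is an edge weight and $\nu_i$ is a leak probability. Put $f_{ij}=1-w_{ij}$, and let $w_j,f_j\in[0,1]^n$ be the corresponding columns. Cause $j$ has odds $\omega_j=\rho_j/(1-\rho_j)$ and children $\Gamma_j=\{i:w_{ij}>0\}$.

Fix constants $\gamma\in(0,1]$, $\tau\in(0,1/2]$ and $\Lambda\ge1$. The *regular* children of $j$ are $\Gamma_j^\circ=\{i:\tau\le w_{ij}\le1-\tau\}$. We assume:

- **A1 (Bounded activity).** All $\rho_j\in[\rho_0,1/2]$ and all $\nu_i\le1/2$. Each symptom $i$ has at most $\Delta$ parents, and $\sum_{j:\,i\in\Gamma_j}\rho_j\le\Lambda$.
- **A2 (Mostly regular weights).** $|\Gamma_j\setminus\Gamma_j^\circ|\le\gamma|\Gamma_j|/16$ for all $j$.
- **A3 (Separation).** $|\Gamma_j\setminus\Gamma_l|\ge\gamma|\Gamma_j|$ for all $l\ne j$.
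- **A4 (Enough children).** $|\Gamma_j|\ge r_0$ for all $j$, where $r_0=O(\log 2\Delta)$ is defined in (1) below.

The parameters $\Delta$ and $1/\rho_0$ may grow with $n$. Only the expected number of *active* parents is bounded, which prevents symptoms from being almost always present. Note that $m\le n\Delta$.

**Theorem 1.** There are a constant $C=C(\gamma,\tau,\Lambda)$ and a randomized algorithm with the following guarantee. The algorithm is given $\gamma,\tau,\Lambda,\Delta,\rho_0$, numbers $\varepsilon,\delta\in(0,1/2)$, and
$$N\ge(2\Delta)^{C}\rho_0^{-10}\,\varepsilon^{-2}\log(n/\delta)$$
independent samples of $y$ from a network satisfying A1–A4. It runs in time $\mathrm{poly}(n,\Delta,N)$. With probability at least $1-\delta$, it returns a network with exactly $m$ causes such that, after relabeling:

- every prior, weight and leak is correct to within $\varepsilon$;
- every returned edge is a true edge.

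In particular, the graph is exact if all nonzero weights exceed $\varepsilon$.

**Corollary 2 (Random networks).** Fix $\Lambda\ge1$ and a distribution $\mathcal D$ on $(0,1)$. Include each edge independently with probability $p\le1/2$ and draw its weight independently from $\mathcal D$. Suppose that $\rho_j\in[\rho_0,\Lambda/(2pm)]$, $\nu_i\le1/2$, and $p\min(n,m)\ge C'\log(2nm)$ for a suitable $C'=C'(\mathcal D,\Lambda)$. Then Theorem 1 applies, with $\Delta\le 2pm$, with probability at least $1-1/(nm)$ over the network.

**Proposition 3 (Limits).** The following hold for all large $m$, with $\Delta=m$, $\rho_0=1/(3m)$ and absolute constants $\gamma,\tau,\Lambda,c>0$.

(a) Two different networks satisfying A1–A4 have the same marginals on every set of at most $c\log m$ symptoms.

(b) Two networks satisfying A1, A2 and A4 have largest priors that differ by at least $1/(3m^3)$, although their laws are within total variation distance $(2/m)^m$.

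We now fix the parameters of the algorithm. Let $R=\lceil3/\tau\rceil$ and $s_0=\lceil\log_2(180\Lambda(R+1))\rceil$. Let $t$ be the least integer above $s_0$ such that
$$t\ge20\gamma^{-1}\log(2\Delta)\qquad\text{and}\qquad(t+1)\Delta(1-\gamma/2)^{t-1}\le0.01 .$$
Thus $t=O(\log2\Delta)$. Set
$$L=(R+1)t,\qquad b=10Rt,\qquad Q=12Rt,\qquad r_0=\lceil200RQ/\gamma\rceil,\tag{1}$$
$$\theta=\rho_0(\tau/10)^Q,\qquad \varepsilon_1=\frac{\varepsilon\theta}{16\Delta4^Q},\qquad \xi=\frac{\varepsilon_1\theta^4}{2^{14}Q}.\tag{2}$$
Finally, $K=\lceil C_1\log(2n\Delta/\delta)\rceil$ for a large enough $C_1(\gamma,\tau,\Lambda)$.

### 2.3 Scores

Let $M(T)$ be the probability that $y_i=0$ for all $i\in T$. A *query* is a pair of disjoint sets $(S,B)$ with $|S|\ge2$ and $|S|+|B|\le Q$. Its score is
$$\kappa(S|B)=\sum_{T\subseteq S}(-1)^{|T|}\log M(B\cup T).$$
The empirical score $\hat\kappa$ uses sample frequencies in place of $M$. For a scalar $z$ and a vector $w$ with $f=1-w$, define
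$$F_S(z,w)=\sum_{T\subseteq S}(-1)^{|T|}\log\big(1+zf(T)\big).$$
The contribution of cause $j$ is $\kappa_j(S|B)=F_S(\omega_jf_j(B),w_j)$.

**Lemma 4.** On every query, $\kappa=\sum_j\kappa_j$. Moreover, $\kappa_j(S|B)=0$ unless $S\subseteq\Gamma_j$.

*Proof.* By independence,
$$M(T)=\prod_{i\in T}(1-\nu_i)\prod_j(1-\rho_j)\big(1+\omega_jf_j(T)\big).\tag{3}$$
The alternating sum annihilates any function of $T$ that ignores some element of $S$. Since $|S|\ge2$, it removes the leak terms and the constants. It also removes cause $j$ if $f_{ij}=1$ for some $i\in S$. ∎

**Lemma 5 (Damped causes are nearly linear).** Let $s=|S|\ge1$, $w\in[0,2]^S$ and $0\le 2^sz\le1/2$. Then
$$F_S(z,w)=z\,w(S)\,\Psi_S(z,w),\qquad\text{with }|\Psi_S-1|\le1/3.$$
Each of $|\Psi_S-1|$, $|z\,\partial_z\Psi_S|$ and $|w_i\,\partial_{w_i}\Psi_S|$ is also at most $2^{s+1}z$.

The proof is in Appendix A. The following definition describes what Stage 1 passes to Stage 2.

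**Definition 6.** A set $S$ is *private to $j$* if it is contained in no $\Gamma_l$ with $l\neq j$. A pair of disjoint sets $(U,B)$ with $|U|=t+1$ and $|B|=b$ is a *probe for $j$* if:

- **(P1)** every $t$-subset of $U$ is private to $j$;
- **(P2)** $f_j(B-i)\le2^{-8t}$ for every $i\in B$;
- **(P3)** $\kappa_j(U|B)\ge\theta/2$.

A *random pair from $G$* is a uniformly random pair of disjoint subsets of $G$ with these two sizes.

## 3 Stage 1: Finding a Support

Let $J$ be the set of causes not yet learned, and put $\kappa^J=\sum_{j\in J}\kappa_j$. Stage 1 uses residual scores $\tilde\kappa$ satisfying
$$|\tilde\kappa-\kappa^J|\le\theta/2\quad\text{on every query.}\tag{4}$$
By Lemma 4, this implies
$$\tilde\kappa(S|B)\ge\theta\ \Longrightarrow\ S\subseteq\Gamma_l\text{ for some }l\in J.\tag{5}$$
The algorithm builds lists $\mathcal L_s$ of $s$-element sets. A *level-$s$ damper* is a union of $R$ members of $\mathcal L_s$.

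**Algorithm 1 (Mutually damped search).** For each $r=r_0,\dots,n$, perform $K$ independent runs of Steps 1–3.

1. Form $\Omega$ by keeping each symptom independently with probability $4L/r$. Let $\mathcal L_{s_0}$ consist of all $s_0$-subsets of $\Omega$.
2. For $s=s_0,\dots,t-1$, let $\mathcal L_{s+1}$ consist of the sets $S+i$, with $S\in\mathcal L_s$ and $i\in\Omega\setminus S$, such that $\tilde\kappa(S+i|B)\ge\theta$ for some level-$s$ damper $B$ disjoint from $S+i$. Abandon the run if $|\mathcal L_{s+1}|>10n\Delta e^{4L}$.
3. For each $S\in\mathcal L_t$ and each level-$t$ damper $B$ disjoint from $S$, record the candidate
$$G(S,B)=\Big\{i\notin S\cup B:\ \min\{\tilde\kappa(S+i|B),\,\tilde\kappa(S|B+i)\}\ge\tfrac\tau4\,\tilde\kappa(S|B)\Big\}.$$

Accept a candidate $G$ if $|G|\ge100RQ$ and at least $0.9K$ of $K$ independent random pairs $(U,B)$ from $G$ satisfy $\tilde\kappa(U|B)\ge\theta$. Return a largest accepted candidate, if there is one.

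**Theorem 7.** Assume A1–A4 and (4). If $J=\emptyset$, Algorithm 1 returns nothing. Otherwise, with probability at least $1-\delta/(4n\Delta)$, it returns a set $G$ with the following property. For some $l\in J$, a random pair from $G$ is a probe for $l$ with probability at least $0.8$.

The proof, in Appendix B, rests on two lemmas. In both, $j$ is a cause in $J$ with the most children. The first shows that cancellation does not stop the search.

**Lemma 8.** With probability at least $1/2$, a run with $r=|\Gamma_j|$ is not abandoned, and $\mathcal L_t$ contains $R+1$ disjoint subsets of $\Gamma_j^\circ$, one of which is private to $j$.

**Lemma 9.** In that event, let $S$ be the private set and $B$ the union of the other $R$ sets. Then
$$\Gamma_j^\circ\setminus(S\cup B)\ \subseteq\ G(S,B)\ \subseteq\ \{i:\tau/10\le w_{ij}\le1-\tau/10\}.$$

## 4 Stage 2: Estimation

Let $(U,B)$ be a probe, and drop the index of its cause. Write $U_0=U$ and $U_i=U-i$ for $i\in U$. For any set $B'$, put $z_{B'}=\omega f(B')$.

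By Lemma 5, $\log\kappa(U_q|B)$ is close to
$$a_q^*=\log\big(z_B\,w(U_q)\big),\qquad q\in\{0\}\cup U.$$
These $t+2$ numbers determine $z_B$ and the weights on $U$. Indeed, define
$$W_i(a)=e^{a_0-a_i},\qquad Z(a)=\exp\Big(\sum_{i\in U}a_i-ta_0\Big),\qquad H_q(a)=\log\Psi_{U_q}\big(Z(a),W(a)\big).$$
Then $W_i(a^*)=w_i$ and $Z(a^*)=z_B$. By (P1),
$$\log\kappa(U_q|B)=a_q^*+H_q(a^*).\tag{6}$$
We solve this system by iteration.

**Algorithm 2 (Estimation from a probe).**

1. Set $c_q=\log\hat\kappa(U_q|B)$ and $a=c$. Repeat $a\leftarrow c-H(a)$ a total of $\lceil\log_2(1/\xi)\rceil$ times. For $i\in U$, set $\hat w_i=\min\{1,W_i(a)\}$.
2. Let $B'$ range over $B$, the sets $B+i$ with $i\notin U\cup B$, and the sets $B-i$ with $i\in B$. By bisection, find $\hat z_{B'}\in[0,2^{-8t}]$ that minimizes $|F_U(z,\hat w)-\hat\kappa(U|B')|$ to within $\xi$.
3. Set $\hat f_i=\hat z_{B+i}/\hat z_B$ for $i\notin U\cup B$, and $\hat f_i=\hat z_B/\hat z_{B-i}$ for $i\in B$. Then set $\hat\omega=\hat z_B/\hat f(B)$. Clip each ratio to $[0,1]$ as it is formed. Return $\hat\omega$ and $\hat w$, where $\hat w_i=1-\hat f_i$ outside $U$.

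If the input is not a probe, some operation may be undefined. In that case return zeros.

**Theorem 10.** Suppose that $(U,B)$ is a probe for $j$ and $|\hat\kappa-\kappa|\le\xi$ on every query. Then Algorithm 2 returns $\omega_j$ and every $w_{ij}$ to within $\varepsilon_1$.

The complete learner starts with $\tilde\kappa=\hat\kappa$ and repeats the following, at most $n\Delta$ times.

1. Run Algorithm 1. Stop if it returns nothing; otherwise let $G$ be its output.
2. Run Algorithm 2 on $K$ independent random pairs from $G$ and take coordinatewise medians. Set every weight that is at most $\varepsilon_1$ to zero. Record the resulting cause $(\hat\omega,\hat w)$.
3. From now on, subtract $F_S(\hat\omega\hat f(B),\hat w)$ from $\tilde\kappa(S|B)$, where $\hat f=1-\hat w$.

Scores are evaluated only when requested. Algorithm 2 always uses the original scores $\hat\kappa$, so its accuracy is the same in every round. Appendix D recovers the leaks and completes the proof of Theorem 1.

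## 5 Conclusion

Under A1–A4, noisy-OR networks can be learned in polynomial time whatever their overcompleteness and whether or not any small tuple of symptoms isolates a cause. The central step is to restore the positivity of high-order scores by conditioning on sets that the search itself produces.

Three questions remain. Our separation condition excludes nested symptom sets, which arise in hierarchies of causes. We do not know whether a constant number of children per cause suffices when $\Delta$ grows. Finally, we have not determined the best dependence of the exponent on $\gamma$, $\tau$ and $\Lambda$.

## Appendix A. Auxiliary Lemmas

*Proof of Lemma 5.* Since $|f_i|\le1$ and $z<1$, we may expand the logarithms. The identity $\sum_{T\subseteq S}(-1)^{|T|}f(T)^k=\prod_{i\in S}(1-f_i^k)$ gives the factorization, with
$$\Psi_S=\sum_{k\ge1}\frac{(-z)^{k-1}}k\prod_{i\in S}\big(1+f_i+\dots+f_i^{k-1}\big).$$
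Each factor of the product has absolute value at most $k$, and its derivative has absolute value at most $k^2/2$. Using $k\le2^{k-1}$,
$$|\Psi_S-1|\le\sum_{k\ge2}z^{k-1}k^{s-1}\le\sum_{k\ge2}(2^{s-1}z)^{k-1}\le\tfrac13 .$$
Similarly, each of the three listed quantities is at most
$$\sum_{k\ge2}z^{k-1}k^s\le\sum_{k\ge2}(2^sz)^{k-1}\le2^{s+1}z.\qquad∎$$

For a nonempty set $G$ of symptoms, write $\varphi_l=|G\cap\Gamma_l|/|G|$. Averaging A1 over $G$ gives
$$\sum_l\varphi_l\le\Delta,\qquad\sum_l\omega_l\varphi_l\le2\Lambda.\tag{7}$$
A uniform $k$-subset of $G$ lies in $\Gamma_l$ with probability at most $\varphi_l^k$. Call $G$ *close to* $\Gamma_j$ if $|G\triangle\Gamma_j|\le\gamma|\Gamma_j|/4$. Put $\eta=1/(100R)$.

**Lemma 11.**

(a) Let $|G|\ge100RQ$ and $k\le Q$. Draw $i_1,\dots,i_k$ uniformly from $G$ without replacement. For nonnegative functions $g_1,\dots,g_k$ with averages $\bar g_1,\dots,\bar g_k$ over $G$,
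$$\mathbb E\prod_{u=1}^kg_u(i_u)\le(1-\eta)^{-k}\prod_{u=1}^k\bar g_u .$$

(b) If $G$ is close to $\Gamma_j$, a uniform $t$-subset of $G$ fails to be private to $j$ with probability at most $0.01/(t+1)$.

*Proof.* (a) The sum over tuples of distinct elements is at most the sum over all tuples. There are at least $((1-\eta)|G|)^k$ tuples of distinct elements.

(b) For $l\ne j$, A3 gives $|G\setminus\Gamma_l|\ge\frac34\gamma|\Gamma_j|$. Also $|G|\le\frac54|\Gamma_j|$, so $\varphi_l\le1-\gamma/2$. By (7), the failure probability is at most $\sum_{l\ne j}\varphi_l^t\le\Delta(1-\gamma/2)^{t-1}$. The choice of $t$ finishes the proof. ∎

## Appendix B. Analysis of Stage 1

### B.1 Proof of Lemma 8

*The lists are short.* By (5), every member of $\mathcal L_s$ with $s>s_0$ is a subset of $\Omega\cap\Gamma_l$ for some $l\in J$. Since $|\Gamma_l|\le r$ for $l\in J$, the expected number of such subsets is at most
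$$m(1+4L/r)^r\le n\Delta e^{4L}.$$
By Markov's inequality, the run is abandoned with probability at most $0.1$.

*Random chains.* Put $G=\Gamma_j^\circ$. This set is close to $\Gamma_j$, and $|G|\ge15r/16\ge100RQ$. The binomial variable $|\Omega\cap G|$ has mean between $3.75L$ and $4L$. By Chebyshev's inequality, it is below $L$ with probability at most $0.1$.

Condition on $|\Omega\cap G|\ge L$ and draw $L$ distinct elements of $\Omega\cap G$ in random order. By symmetry, they form a uniform sample without replacement from $G$. Arrange them in $R+1$ chains of length $t$, indexed by $u=0,\dots,R$. Let $S_{u,s}$ be the first $s$ elements of chain $u$, and put
$$B_{u,s}=\bigcup_{u'\ne u}S_{u',s}.$$
For $s_0\le s<t$, call $(u,s)$ *bad* if some $l\in J$ satisfies
$$S_{u,s+1}\subseteq\Gamma_l\qquad\text{and}\qquad2^{s+1}\omega_lf_l(B_{u,s})>\tfrac12 .$$

*Bad pairs are unlikely.* Fix $l\in J$. Let $x=|G\cap\Gamma_l^\circ|/|G|$, and let $\bar f_l$ be the average of $f_{il}$ over $i\in G$. By A2 and $|\Gamma_l|\le r$, we have $\varphi_l\le x+1/15$. Also $\bar f_l\le1-\tau x$. Since $R\tau\ge3$,
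$$\varphi_l\,\bar f_l^{\,R}\le\Big(x+\frac1{15}\Big)e^{-3x}\le\frac1{3e}+\frac1{15}<\frac15 .\tag{8}$$
Note that $(1-\eta)^{-(R+1)}\le5/4$. Markov's inequality, Lemma 11(a), (8) and (7) give
$$
\begin{aligned}
\Pr[(u,s)\text{ is bad}]
&\le2^{s+2}\sum_{l\in J}\omega_l\,(1-\eta)^{-(R+1)s-1}\,\varphi_l^{s+1}\bar f_l^{\,Rs}\\
&\le\frac{2^{s+2}\,4^{-s}}{1-\eta}\sum_l\omega_l\varphi_l\ \le\ 9\Lambda2^{-s}.
\end{aligned}
$$
Summing over $u$ and $s\ge s_0$ gives at most $18\Lambda(R+1)2^{-s_0}\le0.1$. By Lemma 11(b), $S_{0,t}$ is private to $j$ except with probability $0.01$. The four failure probabilities total less than $1/2$. Assume that none of these failures occurs.

*All chains survive.* We show by induction on $s$ that $S_{u,s}\in\mathcal L_s$ for every $u$. This holds at $s=s_0$. If it holds at $s<t$, then $B_{u,s}$ is a level-$s$ damper disjoint from $S_{u,s+1}$.

Since $(u,s)$ is not bad, Lemmas 4 and 5 show that every cause in $J$ contributes nonnegatively to $\kappa^J(S_{u,s+1}|B_{u,s})$. All symptoms involved are regular children of $j$, so cause $j$ contributes at least $\frac23\rho_0\tau^L\ge2\theta$. By (4), $S_{u,s+1}\in\mathcal L_{s+1}$. ∎

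### B.2 Proof of Lemma 9

Since $S$ is private, only $j$ contributes to the three scores defining $G(S,B)$. We have $\omega_jf_j(B)\le(1-\tau)^{Rt}\le e^{-3t}$, so Lemma 5 applies to all three.

Put $v=\omega_jf_j(B)w_j(S)\ge\rho_0\tau^L$. Up to factors in $[2/3,4/3]$, the scores $\kappa^J(S|B)$, $\kappa^J(S+i|B)$ and $\kappa^J(S|B+i)$ equal $v$, $vw_{ij}$ and $vf_{ij}$. The error in (4) is at most $\tau v/100$. In particular, $\tilde\kappa(S|B)\in[0.65v,1.35v]$.

Let $x_i=\min\{w_{ij},f_{ij}\}$. If $x_i\ge\tau$, the minimum in Step 3 is at least $0.65\tau v$, so $i\in G(S,B)$. Conversely, if $i\in G(S,B)$, then
$$\tfrac43x_i+\tfrac{\tau}{100}\ge\tfrac{0.65\,\tau}{4},$$
and hence $x_i\ge\tau/10$. ∎

### B.3 Proof of Theorem 7

If $J=\emptyset$, then (5) makes $\mathcal L_{s_0+1}$ empty, and there are no candidates. Suppose $J\ne\emptyset$, and put $r=|\Gamma_j|$.

There are at most $nK(10n\Delta e^{4L})^{R+1}$ candidates. By Lemma 8, Hoeffding's inequality and the choice of $K$, the following both hold with probability at least $1-\delta/(4n\Delta)$:

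- some run succeeds in the sense of Lemma 8;
- every frequency in the acceptance test is within $0.05$ of its expectation.

*A large candidate is accepted.* Let $G^*\subseteq\Gamma_j$ be the candidate of Lemma 9. By A2 and A4,
$$|G^*|\ge(1-\gamma/16)r-L\ge(1-\gamma/12)r\ge 100RQ .$$
Thus $G^*$ is close to $\Gamma_j$. For a random pair $(U,B)$ from $G^*$, the set $U$ is private to $j$ with probability at least $0.99$. Also $f_j(B)\le(1-\tau/10)^b\le e^{-3t}$. When $U$ is private, Lemma 5 therefore gives
$$\kappa^J(U|B)\ge\tfrac23\rho_0(\tau/10)^{t+1+b}\ge2\theta .$$
Hence $G^*$ is accepted, and the returned set $G$ has $|G|\ge(1-\gamma/12)r$.

*The returned set is close to a support.* A random pair from $G$ passes the test with probability at least $0.85$. By (5) and (7),
$$0.85\le\sum_{l\in J}\varphi_l^{t+1}\le\Delta\max_{l\in J}\varphi_l^t .$$
So some $l\in J$ has $\varphi_l\ge1-\log(2\Delta)/t\ge1-\gamma/20$. Since $|\Gamma_l|\le r$,
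$$|\Gamma_l\setminus G|\le\Big(\frac\gamma{12}+\frac\gamma{20}\Big)|\Gamma_l|,\qquad|G\setminus\Gamma_l|\le\frac\gamma{19}|\Gamma_l| .$$
Thus $G$ is close to $\Gamma_l$.

*Random pairs are probes.* By Lemma 11(b), (P1) fails with probability at most $0.01$.

By closeness and A2, at least half of $G$ lies in $\Gamma_l^\circ$. The average of $f_{il}$ over $G$ is therefore at most $1-\tau/2$. Since $(1-\tau/2)/(1-\eta)\le e^{-\tau/3}$, Lemma 11(a) and Markov's inequality show that (P2) fails with probability at most
$$2^{8t}\,b\,e^{-\tau(b-1)/3}\le12Rt\,e^{-4t}\le0.01 .$$
The last step uses $e^t\ge180R$.

Finally, a pair that satisfies (P1) and passes the test satisfies (P3), by (4). All three properties hold with probability at least $0.83$. ∎

## Appendix C. Analysis of Stage 2

*Proof of Theorem 10.* By (P1), every score used by Algorithm 2 comes from cause $j$ alone. By (P2) and $\omega\le1$, every $z_{B'}$ used lies in $[0,2^{-8t}]$. By (P3) and Lemma 5, $z_Bw(U)\ge3\theta/8$. Consequently,
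$$\min\big\{z_B,\ w(U),\ f(B),\ \kappa(U_q|B)\big\}\ge\theta/4\quad\text{for all }q.\tag{9}$$
Since $\xi/\theta\le2^{-14}$, we obtain $|c_q-\log\kappa(U_q|B)|\le8\xi/\theta\le1/16$.

*Step 1.* On the box $\|a-a^*\|_\infty\le1/4$ we have
$$W_i(a)\le e^{1/2}\le2,\qquad Z(a)\le2^{-8t}e^{(2t+1)/4}\le2^{-7t}.$$
Lemma 5 applies there, and its three quantities are at most $4\cdot2^{-6t}$. Hence $|H_q|\le1/16$.

The gradients of $\log Z$ and $\log W_i$ have $\ell_1$-norms $2t+1$ and $2$. By the chain rule,
$$\|\nabla H_q\|_1\le\tfrac32\cdot4\cdot2^{-6t}\big((2t+1)+2(t+1)\big)\le\tfrac12 .$$
By (6), the initial point is within $1/8$ of $a^*$, and each iteration satisfies
$$\|a^{\rm new}-a^*\|_\infty\le\tfrac12\|a-a^*\|_\infty+8\xi/\theta .$$
The iterates stay in the box and end within $17\xi/\theta$ of $a^*$. Therefore $|\hat w_i-w_i|\le68\xi/\theta$ for $i\in U$.

*Step 2.* For $z\in[0,2^{-8t}]$ and any $w'\in[0,1]^U$, Lemma 5 gives
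$$\partial_zF_U(z,w')=w'(U)\,(\Psi_U+z\,\partial_z\Psi_U)\in\big[\tfrac12w'(U),\,2\big].$$
Bisection therefore works in $O(\log(1/\xi))$ steps. Each logarithm in $F_U$ is $z$-Lipschitz in each weight, so
$$|F_U(z,\hat w)-F_U(z,w)|\le2^{t+1}(t+1)\,2^{-8t}\cdot68\xi/\theta\le\xi/\theta .$$
The true value $z_{B'}$ thus has residual at most $\xi+\xi/\theta$, and $\hat z_{B'}$ has residual at most $2\xi+\xi/\theta$. It follows that
$$|F_U(\hat z_{B'},w)-F_U(z_{B'},w)|\le5\xi/\theta.$$
By (9), the slope of $F_U(\cdot,w)$ is at least $\theta/8$. Hence $|\hat z_{B'}-z_{B'}|\le40\xi/\theta^2$.

*Step 3.* If $0\le u\le v$ and both numbers are perturbed by at most $d\le v/2$, their ratio changes by at most $4d/v$. Every true denominator in Step 3 is at least $\theta/4$, by (9). So each $\hat f_i$ has error at most $640\xi/\theta^3$, and $\hat f(B)$ has error at most $640b\xi/\theta^3$. Finally, $\hat\omega$ has error at most $10240\,b\xi/\theta^4$.

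By (2), the condition $d\le v/2$ holds in each application, and all these errors are at most $\varepsilon_1$. ∎

## Appendix D. Sample Complexity and Proof of Theorem 1

*Concentration.* In (3), a cause with no child in $T$ contributes the factor $1$. Any other cause contributes at least $1-\rho_j\ge e^{-2\rho_j}$. By A1, $M(T)\ge e^{-3\Lambda|T|}$.

Apply Hoeffding's inequality to the at most $(n+1)^Q$ sets with $|T|\le Q$. With
$$N=O\big(\xi^{-2}\,4^Qe^{6\Lambda Q}\,Q\log(n/\delta)\big)$$
samples, all their empirical log-frequencies are within $2^{-Q}\xi$ of $\log M(T)$, with probability at least $1-\delta/2$. Then $|\hat\kappa-\kappa|\le\xi$ simultaneously on all queries, so queries may be chosen adaptively. Since $Q=O(\log2\Delta)$, (2) gives the stated sample size. Condition on this event.

*Induction over rounds.* We maintain the following invariant. The recorded causes correspond to distinct true causes, their odds and weights are accurate to $2\varepsilon_1$, and their edges are true edges.

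For $|T|\le Q$, the function $\log(1+\omega f(T))$ is $1$-Lipschitz in each of its at most $Q+1$ arguments on the unit cube. A recorded cause and its true counterpart $l$ both contribute zero to a query unless $S\subseteq\Gamma_l$. At most $\Delta$ causes meet this condition. The invariant therefore gives
$$|\tilde\kappa-\kappa^J|\le\xi+\Delta2^Q(Q+1)\cdot2\varepsilon_1\le\theta/2,$$
which is (4).

If $J\neq\emptyset$, Theorem 7 supplies $G$ and $l\in J$. Except with probability $\delta/(4n\Delta)$, more than half of the $K$ new pairs are probes for $l$. By Theorem 10, all medians are then accurate to $\varepsilon_1$. Thresholding removes every false edge and leaves errors of at most $2\varepsilon_1$. The invariant is preserved.

After $m\le n\Delta$ rounds, $J$ is empty and the learner stops. The total failure probability is at most $\delta$.

*Priors and leaks.* Return $\hat\rho_j=\hat\omega_j/(1+\hat\omega_j)\le1/2$. For the leaks, substitute the estimates into
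$$\log(1-\nu_i)=\log M(\{i\})-\sum_j\log(1-\rho_jw_{ij})$$
and truncate the result above at $0$. The error is at most $\xi+8\Delta\varepsilon_1\le\varepsilon$. Exponentiation does not increase it.

*Running time.* Every list has at most $\max\{n^{s_0},10n\Delta e^{4L}\}=(2n\Delta)^{O(1)}$ members, and $R$ is constant. One score costs $2^Q\,\mathrm{poly}(n,\Delta,N)$ operations. The numbers of runs, tests, iterations and rounds are also polynomial. ∎

## Appendix E. A Special Case: Random Networks

*Proof of Corollary 2.* Take $\gamma=1/3$. Choose $\tau$ so that $\mathcal D$ puts mass at most $0.01$ outside $[\tau,1-\tau]$. For large $C'$, Chernoff bounds and a union bound give the following with probability at least $1-1/(nm)$:

- every symptom has at most $2pm$ parents;
- $0.9pn\le|\Gamma_j|\le1.1pn$ and $|\Gamma_j\setminus\Gamma_j^\circ|\le0.015pn$ for all $j$;
- $|\Gamma_j\setminus\Gamma_l|\ge0.45pn$ for all $j\ne l$.

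These imply A1–A3. They imply A4 because $r_0=O(\log 2m)$. ∎

## Appendix F. Proof of Proposition 3

(a) Apply Corollary 2 with $p=1/2$, $\Lambda=1$, all weights equal to $1/2$, no leaks, and $n=\lceil5C'\log m\rceil$. We obtain one graph that satisfies A1–A4 for every prior vector in the open box $(1/(3m),1/m)^m$.

The marginals of order at most $k$ are determined by the numbers $M(T)$ with $|T|\le k$. There are at most $(en/k)^k$ of these. For $k=\lfloor c\log m\rfloor$ and small $c$, this is less than $m$. By invariance of domain, a continuous map from an open subset of $\mathbb R^m$ to a space of lower dimension is not injective. So two prior vectors give the same marginals. The supports are distinct, so the two networks are not relabelings of each other.

(b) Join all $m$ causes to all $n\ge r_0$ symptoms with weight $1/2$, and use no leaks. Then $y$ depends on $h$ only through $\sum_jh_j$. This sum has generating function $\sum_ke_k(\rho)(x-1)^k$, where $e_k$ is the $k$th elementary symmetric polynomial.

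Let $T_m$ be the Chebyshev polynomial of degree $m$. Let $x_j$ and $x_j'$ be the roots of $T_m$ and $T_m-1$, with multiplicity. All lie in $[-1,1]$. Set
$$\rho_j=\frac{2+x_j}{3m},\qquad \rho_j'=\frac{2+x_j'}{3m}.$$
The two polynomials differ by a constant, so $e_k(\rho)=e_k(\rho')$ for $k<m$. Also $|e_m(\rho)-e_m(\rho')|\le m^{-m}$. The coefficients of $(x-1)^m$ have absolute sum $2^m$, so the total variation distance is at most $(2/m)^m$.

The largest priors differ by $(1-\cos(\pi/2m))/(3m)\ge1/(3m^3)$. ∎
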